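# Escaping Saddle Points without a Noise Floor: RMSProp Beats Both SGD and Its Own Idealization

Claude

*Autonomous unpublished manuscript*

## Abstract

Staib et al. (2019) explain how RMSProp escapes saddle points by treating its moving average as an estimate of an ideal whitening preconditioner. Their guarantee requires a uniform lower bound on the gradient noise. We ask what happens when there is no such floor, and whether the ideal preconditioner is then still the better one. We allow the noise to vanish at every critical point, and require only a small relative error in each coordinate of the gradient. Under a condition on the rows of the Hessian that is weaker than nondegeneracy, we prove that diagonal RMSProp with gradient clipping, $\varepsilon=0$ and $\beta=1-\eta^{2/3}$ finds a second-order stationary point in polynomial time from a random start. In the same class of problems, SGD can need exponential time. So can the idealized method that RMSProp is supposed to approximate. Here the moving average succeeds because it lags behind the quantity it estimates.

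## 1 Introduction

RMSProp divides each coordinate of a stochastic gradient $g_t$ by $\sqrt{v_t+\varepsilon}$, where $v_t$ is an exponential moving average (EMA) of $g_t^2$ with parameter $\beta$. Staib et al. (2019) gave the first second-order guarantee for a method of this kind. They analyze an *idealized* method that knows $\mathbb E[g_t^2]$, and then show that the EMA estimates this quantity well. Their analysis recommends $1-\beta\asymp\eta^{2/3}$, where $\eta$ is the stepsize, and an $\varepsilon$ that is as small as possible.

Rescaling the noise ought to matter most when there is very little of it. Yet their bound for diagonal RMSProp contains the factor $(\min_i\mathbb E[g_i^2])^{-4}$, and their bound for SGD has a similar factor. Both are infinite if the noise vanishes at a saddle. This happens under interpolation, and also when the only noise is relative rounding error.

In this paper we study vanishing noise, and ask whether the EMA is still just an imperfect copy of the ideal preconditioner. We find that it can be exponentially better.

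**Contributions:**

- We prove a polynomial second-order convergence bound for clipped RMSProp with no noise floor, no added perturbation, and no continuity assumption on the noise level (Theorem 4.4).
- We show that, on a problem covered by this bound, SGD needs exponential time for every constant stepsize. So does clipped RMSProp once $\varepsilon$ exceeds a multiple of $\eta^2$ (Theorem 3.1).
- We show that idealized RMSProp can be trapped for exponential time, already in dimension two (Theorem 3.2).

The degree of our polynomial is large. The result separates polynomial from exponential time and does not give a practical rate.

### 1.1 Related work

**Escaping saddle points.** The standard polynomial bounds for gradient descent and SGD either add perturbations (Ge et al., 2015; Jin et al., 2017) or assume a lower bound on the noise in escape directions (Daneshmand et al., 2018; Fang et al., 2019). Roy et al. (2020) treat vanishing noise, but add Gaussian perturbations to SGD. Without such excitation, almost sure avoidance is known for AdaGrad (Antonakopoulos et al., 2022), for coordinate descent with random stepsizes (Chen et al., 2021), and for general stochastic recursions (Qiu et al., 2026). These results give no time bound. Du et al. (2017) showed that randomly initialized gradient descent can take exponential time, and Theorem 3.1 adapts their construction.

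To our knowledge, Theorem 4.4 is the first polynomial second-order bound for an adaptive method with neither a noise floor nor added perturbations. With Theorem 3.1, it gives the first exponential advantage of RMSProp over SGD in escaping saddles.

**Dynamics of the moving average.** Cohen et al. (2022, 2024) observed that full-batch RMSProp operates at the edge of stability, where its oscillations determine $v_t$. Loh et al. (2026) analyze this regime on convex quadratics. Bai et al. (2026) show that geometric decay of $v_t$ acts as an exponentially growing stepsize at degenerate minima, and Orvieto et al. (2021) report fast escape from flat saddles. We use the same feedback, on nonseparable nonconvex objectives.

## 2 Notation and definitions

The objective $f:\mathbb R^d\to\mathbb R$ is bounded below, satisfies $\|\nabla^2f\|\le L$, and has a $\rho$-Lipschitz Hessian. Products, quotients and powers of vectors are taken coordinatewise. A point $x$ is *$\tau$-stationary* if
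$$\|\nabla f(x)\|\le\tau\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\tau}.$$

**Definition 2.1 (Live point).** A point $x$ is *$\chi$-live* if every row of $\nabla^2f(x)$ has an entry of magnitude at least $\chi$.

If all eigenvalues of the Hessian have magnitude at least $\mu$, the point is $\mu/\sqrt d$-live. Singular Hessians are also allowed, provided no coordinate axis is nearly annihilated.

Let $\mathcal F_t$ be the history before $g_t$ is drawn, and let $\mathbb E_t$ be the corresponding conditional expectation.

**Definition 2.2 (Vanishing noise).** For $\sigma\in(0,1]$, a *$\sigma$-oracle* returns
$$g_{t,i}=\partial_if(x_t)+\sigma_{t,i}\,\xi_{t,i},\qquad \sigma|\partial_if(x_t)|\le\sigma_{t,i}\le\sigma^{-1}\|\nabla f(x_t)\|.$$
The levels $\sigma_{t,i}$ are $\mathcal F_t$-measurable and otherwise arbitrary. Given $\mathcal F_t$, the $\xi_{t,i}$ are independent and uniform on $[-1,1]$.

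The simplest example is an exact gradient with a relative error of size $\sigma$ in each entry.

**Algorithm 1 (RMSProp with gradient clipping).** The inputs are $x_0,\eta,\beta,\varepsilon$ and a clipping level $\lambda\ge1$. Set every entry of $v_{-1}$ to $\eta^2$, and repeat
$$c_t=\min\{1,\lambda\eta/\nu_t\},\qquad v_t=\beta v_{t-1}+(1-\beta)(c_tg_t)^2,\qquad x_{t+1}=x_t-\eta\,\frac{c_tg_t}{\sqrt{v_t+\varepsilon}}.$$

Here $\nu_t$ is any $\mathcal F_t$-measurable number within a factor of two of $\|\nabla f(x_t)\|$. For relative errors of size at most $1/2$, the norm of one extra oracle call will do.

## 3 The RMSProp Preconditioner without a Noise Floor

### 3.1 What is the purpose of the lag?

We begin with intuition. Suppose that a coordinate contracts for $t$ steps and then becomes the escape direction of a saddle. It starts at distance $e^{-\Theta(t)}$ from the saddle, and relative noise does not change this. SGD needs $\Theta(t)$ further steps to recover, so each saddle in a chain multiplies the running time by a constant.

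RMSProp with $\varepsilon=0$ behaves differently. While a coordinate is quiet, its entry of $v$ decays like $\beta^k$, so its effective stepsize grows exponentially. After $k$ steps the coordinate has been amplified by $\exp(\Theta((1-\beta)k^2))$. Recovery therefore takes only about $\sqrt{t/(1-\beta)}$ steps.

The lag has a second effect. Once noise is present, the preconditioner changes too slowly to steer the iterate back to the saddle. The ideal preconditioner can change completely in one step, and so it can do exactly that.

### 3.2 Two counterexamples

Both results are proved in Appendix B.

**Theorem 3.1.** There are absolute constants $L,\rho,\tau,\chi>0$ such that, for every $d$, some objective on $\mathbb R^{d+1}$ and some $\frac12$-oracle have the following properties. All points with $\|\nabla f\|\le\tau$ are $\chi$-live, and $f-\inf f=O(d)$ on $[-\frac12,\frac12]^{d+1}$. From any start in this cube, none of these methods visits a $\tau$-stationary point within $2^d$ steps:

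1. SGD with any constant stepsize;
2. SGD with any adaptively chosen stepsizes in $[0,1/6]$;
3. Algorithm 1 with any $\eta,\beta,\lambda$ and $\varepsilon\ge36\lambda^2\eta^2$.

Idealized RMSProp with $\varepsilon=0$ is the iteration $x_{t+1}=x_t-\eta g_t/\sqrt{\mathbb E_t[g_t^2]}$. Clipping does not affect it, since $c_t$ cancels.

**Theorem 3.2.** There are absolute constants $L,\rho,c>0$ such that, for every small $\tau$, some objective on $\mathbb R^2$ and some $\frac1{10}$-oracle have the following properties. Every point is $1$-live, and $f-\inf f=O(1)$ on $[-1,1]^2$. For every $\eta\le\sqrt{\rho\tau}$, idealized RMSProp started uniformly in $[-\eta/2,\eta/2]^2$ visits no $\tau$-stationary point within $e^{c/\sqrt\tau}$ steps, with probability at least $1-e^{-c/\sqrt\tau}$.

So a convergence proof in our setting cannot proceed by comparison with the idealized method.

## 4 Main Results: Optimization without Estimation

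We run Algorithm 1 with a $\sigma$-oracle. For an integer $n$, we set
$$\varepsilon=0,\qquad\eta=n^{-3/2},\qquad\beta=1-\eta^{2/3}=1-1/n,\qquad T=\eta^{-2}=n^3.$$
The start $x_0$ is uniform on an axis-parallel cube with side in $[\eta,1]$, on which $f-\inf f\le\Delta$. Let $\delta$ be the failure probability, and put
$$Q=\max\{Q_0,\ d,\ L,\ \rho,\ 1/\rho,\ \Delta,\ 1/\tau,\ 1/\chi,\ 1/\delta,\ 8\lambda/\sigma\}.$$
**Throughout, $n\ge Q^{C_*}$.** Here $Q_0$ and $C_*$ are sufficiently large absolute constants, and "live" means $\chi$-live.

### 4.1 Two properties of the moving average

Define
$$P_t=\frac{\sigma\sqrt{v_t}}{4\lambda\eta},\qquad m_t=\frac{\nabla f(x_t)}\eta,\qquad b_{t,i}=\log\frac{v_{t,i}}{\beta v_{t-1,i}}\ge0,\qquad z_t=1+\|m_t\|+n\|b_t\|_1.$$
Set $N=Q^2n^2$. Let $\ell$ be the least even integer above $4000\log Q$, and let $p=e^{-\ell}$. Thus $1/p$ is polynomial in $Q$ and does not depend on $n$.

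Call a time $t\in[N,T-3]$ *calm* if $z$ has average at most $Q^6$ on every integer interval in $[0,T-1]$ that contains $t$.

**Lemma 4.1.** The expected fraction of times in $[0,T-1]$ that are not calm is at most $3Q^{-2}$. If $t$ is calm, then $\|\nabla f(x_r)\|\le\tau$ for all $r\in[t-N,t]$.

The first property is that the EMA creates its own floor.

**Proposition 4.2.** With probability at least $1-Q^{-2}$, the following holds for every calm $t$. If $x_r$ is live for all $r\in[t-N,t]$, then $P_{k,i}\ge p$ for all $i$ and all $k\in[t-4n\ell,t]$.

The second is that such a floor cannot persist near a saddle.

**Proposition 4.3.** With probability at least $1-Q^{-2}$, the following holds for every calm $t$. If $P_{k,i}\ge p$ for all $i$ and all $k\in[t-4n\ell,t]$, then $\lambda_{\min}(\nabla^2f(x_t))\ge-\sqrt{\rho\tau}$.

All three statements are proved in Appendix A.

### 4.2 Convergence results

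**Theorem 4.4.** In the setting above:

(a) If every point with $\|\nabla f\|\le\tau$ is live, then an iterate chosen uniformly from $x_0,\dots,x_{T-1}$ is $\tau$-stationary with probability at least $1-\delta$.

(b) If every point with $\|\nabla f\|\le\tau$ is either live or $\tau$-stationary, then one of these iterates is $\tau$-stationary with probability at least $1-\delta$.

In particular, $T=Q^{O(1)}$ iterations suffice.

*Proof.* Choose $t$ uniformly. With probability at least $1-5Q^{-2}\ge1-\delta$, it is calm and the conclusions of both propositions hold. By Lemma 4.1, the iterates in $[t-N,t]$ have gradient norm at most $\tau$. If they are all live, the two propositions show that $x_t$ is $\tau$-stationary. This proves (a). In case (b), an iterate in this window that is not live is itself $\tau$-stationary. ∎

Part (a) applies to both counterexamples. Algorithm 1 solves the first in $\mathrm{poly}(d)$ steps and the second in $\mathrm{poly}(1/\tau)$ steps.

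## 5 Discussion

### 5.1 How much does $\varepsilon$ matter?

In the bound of Staib et al., the choice of $\varepsilon$ changes the running time by a polynomial factor. With vanishing noise, Theorems 3.1 and 4.4 show that it can change it exponentially. In particular, no analysis that fixes $\varepsilon>0$ and sends $\eta\to0$ can prove Theorem 4.4.

### 5.2 How often is the gradient clipped?

Clipping keeps $v_t$ from jumping during a spike. It need not be active often: Appendix A.2 bounds the expected fraction of clipped steps by $16(\Delta+2Ld)/(\sigma\lambda)$. A polynomially large $\lambda$ makes this less than $\delta$.

### 5.3 Objectives that are not live

Liveness can be arranged by doubling the parameters. Set $F(x',x'')=f(x'-x'')+\frac12\|x'+x''\|^2$. Each row of $\nabla^2F$ contains both $1+\partial_{ii}f$ and $1-\partial_{ii}f$ for some $i$, so every point is $1$-live. A $\tau$-stationary point of $F$, whose Hessian is $2\sqrt2\rho$-Lipschitz, gives one of $f$. Theorem 4.4 therefore applies to every $f$ in Section 2, given a $\sigma$-oracle for $F$.

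We do not know whether the theorem holds without liveness in the original coordinates, without clipping, or with exact gradients.

## References

- K. Antonakopoulos, P. Mertikopoulos, G. Piliouras, X. Wang. AdaGrad avoids saddle points. ICML, 2022.
- Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu, Y. Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.
- Z. Chen, Y. Li, J. Lu. On the global convergence of randomized coordinate gradient descent for non-convex optimization. arXiv:2101.01323, 2021.
- J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. arXiv:2410.24206, 2024.
- H. Daneshmand, J. Kohler, A. Lucchi, T. Hofmann. Escaping saddles with stochastic gradients. ICML, 2018.
- A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.
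- S. Du, C. Jin, J. D. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019.
- R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT, 2015.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- K. Loh, J. Mireles James, M. Tao, Z. Xu. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.
- A. Orvieto et al. Vanishing curvature and the power of adaptive methods in randomly initialized deep networks. arXiv:2106.03763, 2021.
- J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.
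- A. Roy, K. Balasubramanian, S. Ghadimi, P. Mohapatra. Escaping saddle-point faster under interpolation-like conditions. NeurIPS, 2020.
- M. Staib, S. Reddi, S. Kale, S. Kumar, S. Sra. Escaping saddle points with adaptive gradient methods. arXiv:1901.09149, 2019.
- E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

## A Main Proof

### A.1 Definitions

Put $\kappa_t=\sigma c_t/(4\lambda)$, $u_t=\kappa_tg_t/\eta$ and $a_{t,i}=\kappa_t\sigma_{t,i}/\eta$. The algorithm becomes
$$u_t=\kappa_tm_t+a_t\xi_t,\qquad P_t^2=\beta P_{t-1}^2+u_t^2/n,\qquad s_t=u_t/P_t,\qquad x_{t+1}=x_t-\eta s_t.$$
Since $1/(2+2\|m_t\|)\le c_t$ and $c_t\|m_t\|\le2\lambda$, Definition 2.2 gives
$$\kappa_t\ge\frac1{Q(1+\|m_t\|)},\qquad a_{t,i}\ge\sigma\kappa_t|m_{t,i}|,\qquad|u_{t,i}|\le\kappa_t|m_{t,i}|+a_{t,i}\le\min\Big\{1,\frac{2a_{t,i}}\sigma\Big\}.\tag{1}$$
Also $P_{-1,i}\in[1/Q,1]$. Hence $P_{t,i}\le1$ and $|s_{t,i}|\le\sqrt n$ always.

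When $t$, $i$ and $\mathcal F_t$ are fixed, we drop indices. Then $u$ is uniform on $[h-a,h+a]$, where $h=\kappa_tm_{t,i}$, and we write $\bar u=|h|+a$. We regard $P$, $b$ and $s=\phi(u)=u/P(u)$ as functions of $u$. The function $\phi$ is odd, and
$$\phi'(u)=\frac{\beta P_{t-1,i}^2}{P(u)^3}=\frac{e^{-b(u)}}{P(u)}.\tag{2}$$

### A.2 Most times are calm: proof of Lemma 4.1

We start with the usual logarithmic telescoping (see Défossez et al., 2022). Since $s_{t,i}^2/n=1-e^{-b_{t,i}}\le b_{t,i}$,
$$\sum_{t<T}s_{t,i}^2\le n\sum_{t<T}b_{t,i}\le n\big(T\log(1/\beta)+2\log Q\big)\le3T.\tag{3}$$
For $h\ge0$ and $a>0$, oddness and the bound $\phi(u)\ge u$ on $[0,1]$ give
$$\mathbb E_t\phi(u)=\frac1{2a}\int_{|h-a|}^{h+a}\phi\ \ge h.$$
The case $h<0$ is symmetric, and $a=0$ forces $h=0$. Thus $\mathbb E_t\langle m_t,s_t\rangle\ge\kappa_t\|m_t\|^2$.

Smoothness gives $f(x_{t+1})\le f(x_t)-\eta^2\langle m_t,s_t\rangle+\frac L2\eta^2\|s_t\|^2$. Summing, with (3) and $T=\eta^{-2}$, we get
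$$\sum_{t<T}\mathbb E[\kappa_t\|m_t\|^2]\le(\Delta+\tfrac32Ld)T.\tag{4}$$
On a clipped step, $\|m_t\|$ and $c_t\|m_t\|$ are both at least $\lambda/2$, so $\kappa_t\|m_t\|^2\ge\sigma\lambda/16$. This proves the claim in Section 5.2.

By (1), $\kappa_t\|m_t\|^2\ge(\|m_t\|-1)/Q$. So (3) and (4) give $\sum_{t<T}\mathbb Ez_t\le Q^4T$. Consider the intervals on which $z$ has average above $Q^6$. A minimal subfamily with the same union covers each time at most twice, so the union has size at most $2Q^{-6}\sum z_t$. Adding the $N+2$ boundary times proves the first assertion.

Now let $t$ be calm, so that $\|m_t\|\le Q^6\le\tau/(2\eta)$. Suppose $\|m_r\|>\tau/\eta$ for some $r\in[t-N,t]$. One step changes $m$ by at most $L\sqrt{dn}$. Hence $\|m\|>\tau/(2\eta)$ at no fewer than $\tau/(2\eta L\sqrt{dn})$ times in $[r,t]$, and
$$\sum_{k=t-N}^tz_k\ge\frac{\tau^2n^{5/2}}{4L\sqrt d}>Q^6(N+1).$$
This contradicts calmness. ∎

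### A.3 The iterates collapse at most exponentially

**Lemma A.1.** Let $K=Q^3T$. With probability at least $1-Te^{-T}$, every live iterate $x_t$ with $t<T$ satisfies $\min_i|m_{t,i}|\ge e^{-K}$.

*Proof.* For a bounded Borel function $F\ge0$, let $\mathcal M_iF(x)$ be the supremum of its averages over segments centered at $x$ in direction $e_i$. We include the segment of length zero. The Hardy–Littlewood theorem (Stein, 1970, Chapter I) and Fubini's theorem give $\|\mathcal M_iF\|_2\le C_0\|F\|_2$ for an absolute constant $C_0\ge1$. Put $\mathcal M=\mathcal M_1\cdots\mathcal M_d$.

Condition on $\mathcal F_t$ and consider one coordinate. If $a=0$, it does not move. Otherwise $s$ lies in $[-R,R]$, where $R=\bar u/P(\bar u)$. By (2) and (1), its density multiplied by $e^{-b}$ is
$$\frac{P(u)}{2a}\le\frac{\bar u}{2aR}\le\frac2\sigma\cdot\frac1{2R}.$$
The coordinates are conditionally independent, so
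$$\mathbb E_t\big[e^{-\|b_t\|_1}F(x_{t+1})\big]\le(2/\sigma)^d\,\mathcal MF(x_t).$$
Iterate this inequality and use (3). The density of $x_0$ has $L^2$ norm at most $\eta^{-d/2}$, so Cauchy–Schwarz gives, for every Borel set $\mathcal Z$ and $t<T$,
$$\Pr(x_t\in\mathcal Z)\le e^{3dT/n}(2C_0/\sigma)^{dT}\eta^{-d/2}\operatorname{vol}(\mathcal Z)^{1/2}.\tag{5}$$

All iterates lie in a fixed cube of side $T$. Let $\mathcal Z$ consist of its live points with $|\partial_if|<\eta e^{-K}$ for some $i$. Fix $i,j$, and cut each line of the cube in direction $e_j$ into at most $3Q^2T$ intervals of length at most $\chi/(2\rho)$.

If an interval contains a point with $|\partial_{ij}f|\ge\chi$, then $\partial_if$ is monotone on it, with slope at least $\chi/2$ in magnitude. The part of it where $|\partial_if|<\eta e^{-K}$ then has length at most $4Qe^{-K}$. Summing over intervals, lines and pairs $i,j$ gives $\operatorname{vol}(\mathcal Z)\le12d^2Q^3T^de^{-K}$. Since $K=Q^3T$, the right side of (5) is at most $e^{-T}$. A union bound over $t$ finishes the proof. ∎

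### A.4 A small moving average amplifies the noise

**Lemma A.2.** There are random variables $\omega_{r,i}\ge0$ such that, whenever $x_r$ is live,
$$a_{r+2,i}\ge e^{-\omega_{r,i}}\,a_{r,i}/P_{r,i}.\tag{6}$$
Moreover, with probability at least $1-2dT^22^{-n}$, every $i$, every calm $t$ and every integer $D\in[n,t/18]$ satisfy
$$\sum_{r=t-18D}^t\omega_{r,i}\le500D\log Q.\tag{7}$$

*Proof.* Suppose $x_r$ is live, and let $j$ be the first index with $|\partial_{ij}f(x_r)|\ge\chi$. Two steps move the iterate by at most $2\sqrt d/n$. On the ball of this radius about $x_r$, $\partial_{ij}f$ keeps its sign and has magnitude at least $\chi/2$.

Condition on $\mathcal F_r$ and on all $\xi_{r,k}$ with $k\ne i$, and suppose $a=a_{r,i}>0$. As a function of $u=u_{r,i}$, the quantity $m_{r+1,j}$ is monotone, with slope at least $\frac\chi2\phi'(\bar u)$ in magnitude. Let $u^*$ minimize $|m_{r+1,j}|$ on $[h-a,h+a]$.

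Since $P(u)/P(\bar u)\ge|u|/\bar u$, equation (2) gives $\phi'(\bar u)\ge\phi'(u)(|u|/\bar u)^3$. Therefore
$$|m_{r+1,j}|\ge\frac\chi2\phi'(\bar u)|u-u^*|\ge\chi e^{-b_{r,i}}\frac{a_{r,i}}{P_{r,i}}\,U,\qquad U=\frac{|u-u^*|}{2a}\Big(\frac{|u|}{\bar u}\Big)^3\le1.$$
For $\theta\in(0,1)$, we have $\Pr(|u-u^*|\le2a\theta)\le2\theta$ and $\Pr(|u|\le\theta\bar u)\le4\theta$. The second bound holds because either $\bar u\le4a$, or $|u|\ge\bar u/2$ surely. So $\Pr(U\le\theta^4)\le6\theta$, and $\mathbb E_rU^{-1/8}\le7$. If $a=0$, set $U=1$. In both cases (1) yields
$$a_{r+1,j}\ge\frac{Ue^{-b_{r,i}}}{Q^3z_{r+1}}\cdot\frac{a_{r,i}}{P_{r,i}}.$$

Repeat this argument at time $r+1$ with $i$ and $j$ exchanged. It gives a variable $U'\le1$ with $\mathbb E_{r+1}U'^{-1/8}\le7$. Since $P_{r+1,j}\le1$, we obtain (6) with
$$\omega_{r,i}=6\log Q+\log z_{r+1}+\log z_{r+2}+\|b_r\|_1+\|b_{r+1}\|_1+\log\frac1{U_{r,i}U'_{r,i}}.$$
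When $x_r$ is not live, we use this formula with $U=U'=1$.

For a fixed interval $I$, the tower property and Markov's inequality give
$$\Pr\Big(\sum_{r\in I}\log(1/U_{r,i})>24|I|\Big)\le(7e^{-3})^{|I|}\le2^{-|I|}.$$
The same holds for $U'$. Take a union bound over $i$ and all $I\subseteq[0,T-3]$ with $|I|\ge n$.

Finally, $[t-18D,t+2]$ has at most $19D$ points. By calmness and Jensen's inequality, $\log z$ has average at most $6\log Q$ on it, and $\|b\|_1$ has average at most $Q^6/n\le1$. The sum in (7) is thus at most $19D(18\log Q+50)\le500D\log Q$. ∎

### A.5 The floor: proof of Proposition 4.2

Work on the events of Lemmas A.1 and A.2, which together have probability at least $1-Q^{-2}$. Fix $i$ and a time $t$ as in the proposition. Write $q_k=\log(1/P_{k,i})\ge0$.

Say that a level $\Lambda\in\{\ell,2\ell,4\ell,\dots\}$ is *reached* if $q_k\ge\Lambda$ for some $k\in[t-4n\Lambda,t]$. Put $\Lambda_*=\sqrt{32K/n}$.

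**Claim.** If a level $\Lambda\le2\Lambda_*$ is reached, then $\Lambda\le\Lambda_*$ and $2\Lambda$ is reached.

If $\ell\le2\Lambda_*$ were reached, the claim would give $2^j\ell\le\Lambda_*$ for every $j$. That is impossible, so the claim implies the proposition.

To prove the claim, let $k$ witness $\Lambda$ and set $D=n\Lambda/2$. We have $18D\le18n\Lambda_*\le N$, so all iterates in $[t-18D,t]$ are live. This interval contains $[k-10D,k]$. Since $P_r\ge\sqrt\beta P_{r-1}$, one step increases $q$ by at most $1/n$. Hence $q\ge\Lambda/2$ on $[k-D,k]$.

Take $r\in[k-10D,k-D]$. Apply (6) at the times $r,r+2,\dots$ that do not exceed $k$. At least $D/2$ of them lie in $[k-D,k]$, and the final value of $a$ is at most $1$. By (7),
$$\log\frac1{a_{r,i}}\ge\frac{D\Lambda}4-500D\log Q\ge\frac{D\Lambda}8=\frac{n\Lambda^2}{16}.\tag{8}$$
On the other hand, Lemma A.1, (1) and $z_r\le Q^6T$ give $a_{r,i}\ge e^{-K}/(Q^2z_r)\ge e^{-2K}$. Thus $\Lambda\le\Lambda_*$.

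By (8) and (1), we also have $|u_{r,i}|\le e^{-3\Lambda}$ throughout $[k-10D,k-D]$. Unrolling the EMA gives
$$P_{k-D,i}^2\le\beta^{9D}+e^{-6\Lambda}\le e^{-9\Lambda/2}+e^{-6\Lambda}\le e^{-4\Lambda}.$$
So $q_{k-D}\ge2\Lambda$. Since $k-D\ge t-8n\Lambda$, the level $2\Lambda$ is reached. ∎

### A.6 Negative curvature: proof of Proposition 4.3

We first show that, near a calm time, the negative modes of the preconditioned Hessian receive almost no noise. We then show that this makes their eigenvalues grow exponentially, which the floor forbids.

Write $X\lesssim Y$ if $X\le p^{-C}Y$ for an absolute constant $C$. These constants do not depend on $C_*$. So a quantity that is $\lesssim n^{-1/10}$ is as small as we need.

**Setup.** Fix $t$, and put $t_0=t-4n\ell$ and $H=\nabla^2f(x_{t_0})$. Sums over $r$ run over $t_0<r<t$. Regard $P\in[p,1]^d$ as a diagonal matrix, and define
$$B(P)=P^{-1/2}HP^{-1/2},\qquad S(P)=\tfrac12\big((B^2)^{1/2}-B\big).$$
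Then $S\succeq0$ and $SB=-S^2$. The matrix $S$ is the Frobenius projection of $-B$ onto the positive semidefinite cone. Hence its norm and its Lipschitz constant in $P$ are both $\lesssim1$.

Whenever $P_{r-1}\in[p,1]^d$, let $S_r=S(P_{r-1})$ and $y_r=S_rP_{r-1}^{-1/2}m_r$. If the Hessian and preconditioner were frozen, the next value of $y$ would be
$$\tilde y_r=S_rP_{r-1}^{-1/2}\big(m_r-HP_{r-1}^{-1}u_r\big)=(I+\kappa_rS_r)y_r+S_r^2P_{r-1}^{-1/2}(a_r\xi_r).\tag{9}$$

Let $W(y)=\sqrt{1+\|y\|^2}$. This function is $1$-Lipschitz, and $\nabla^2W\succeq W^{-3}I$. Set $X_r=W(\tilde y_r)-\mathbb E_rW(\tilde y_r)$ if $P_{r-1}\in[p,1]^d$, and $X_r=0$ otherwise. These are martingale differences with $|X_r|\lesssim1$. By Azuma's inequality and a union bound over $t$,
$$\sum_rX_r\ge-n^{3/5}\quad\text{for every }t\in[N,T-3],\tag{10}$$
except with probability $T\exp(-p^Cn^{1/5})\le Q^{-2}$.

Assume (10), and let $t$ satisfy the hypotheses of the proposition. Within the window, $\|s_k\|\le\sqrt d/p$. So the path stays within distance $\lesssim n\eta=n^{-1/2}$ of $x_{t_0}$, and the Hessian along it differs from $H$ by $\lesssim n^{-1/2}$.

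**The negative modes receive little noise.** Put $E_r=\sum_i(S_r^4)_{ii}\,a_{r,i}^2\lesssim1$. The last term in (9) has conditional mean zero and mean square at least $E_r/3$. The first term has norm at least $\|y_r\|$. All possible values of $\tilde y_r$ satisfy $W\lesssim1+\|m_r\|\le z_r$. The lower bound on $\nabla^2W$ therefore gives
$$z_r^{-3}E_r\lesssim\mathbb E_rW(\tilde y_r)-W(y_r).\tag{11}$$

The true update is $m_{r+1}=m_r-\bar H_rP_r^{-1}u_r$, where $\bar H_r$ is the average Hessian along the step. We have $\|\bar H_r-H\|\lesssim n^{-1/2}$ and $\|P_r-P_{r-1}\|\lesssim1/n$, so
$$\|y_{r+1}-\tilde y_r\|\lesssim n^{-1/2}+z_{r+1}/n.$$
Calmness gives $\sum_{k=t_0}^tz_k\lesssim n$ and $W(y_t)\lesssim1$. Summing (11), we obtain
$$\sum_rz_r^{-3}E_r\lesssim W(y_t)+\sum_r\|y_{r+1}-\tilde y_r\|-\sum_rX_r\lesssim n^{3/5}.$$
So the times with $z_r\le n^{1/10}$ contribute $\lesssim n^{9/10}$ to $\sum E_r$. The number of other times is $\lesssim n^{9/10}$. Hence
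$$\sum_rE_r\lesssim n^{9/10}.\tag{12}$$

**Their eigenvalues must then grow.** Suppose $\lambda_{\min}(\nabla^2f(x_t))<-\sqrt{\rho\tau}$. Then $\lambda_{\min}(H)\le-1/(2Q)$. Since $P\preceq I$, the same bound holds for $B(P)$. So on $[p,1]^d$,
$$(2Q)^{-4}\le\operatorname{tr}S(P)^4\le d(L/p)^4.$$
The function $\Psi(P)=\log\operatorname{tr}S(P)^4$ therefore takes values in an interval of length at most $5\ell$.

We have $\partial B/\partial\log P_i=-\frac12(e_ie_i^TB+Be_ie_i^T)$, and the gradient of $\operatorname{tr}S^4$ with respect to $B$ is $-4S^3$. Thus
$$\frac{\partial\Psi}{\partial\log P_i}=-4\pi_i,\qquad\pi_i=\frac{(S^4)_{ii}}{\operatorname{tr}S^4}.$$
The $\pi_i$ are nonnegative, sum to one, and have Lipschitz constants $\lesssim1$. The EMA recursion and (1) give
$$\log P_{r,i}-\log P_{r-1,i}\le\frac1{2n}\Big(\frac{4a_{r,i}^2}{\sigma^2p^2}-1\Big).$$
A first-order expansion in $\log P$ now yields
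$$\Psi(P_r)-\Psi(P_{r-1})\ge\frac2n-p^{-C}\Big(\frac{E_r}n+\frac1{n^2}\Big).$$
Sum over the $4n\ell-1$ values of $r$ and use (12). The total increase is at least $8\ell-1>5\ell$, a contradiction. ∎

## B Proofs of the Lower Bounds

Fix a smooth even function $V$ with $V(x)=-x^2/2$ on $[-3,3]$ and $V''=1$ outside a bounded set, such that $V'$ has only simple zeros.

### B.1 Proof of Theorem 3.1

**The objective.** Choose smooth even functions $\psi,\vartheta\ge0$ as follows.

- $\psi(x)=\frac52x^2$ on $[-1,1]$, $\psi$ is constant for $|x|\ge2$, and $(V+\psi)'$ has only simple zeros.
- $\vartheta=1$ on $[-2,2]$, $\vartheta=0$ for $|x|\ge3$, and $\vartheta$ is nonincreasing in $|x|$.

With subscripts denoting coordinates, define
$$f(x)=\sum_{i=1}^dV(x_i)+\sum_{i=2}^d\vartheta(x_{i-1})\psi(x_i)+18(x_{d+1}-1)^2.$$
The Hessian is tridiagonal, with uniformly bounded and Lipschitz entries. So $L$ and $\rho$ do not depend on $d$. Clearly $f-\inf f=O(d)$ on the initial cube.

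If $2\le|x_i|\le3$ for some $i\le d$, then $\operatorname{sign}(x_i)\,\partial_if\le-2$. So wherever $\|\nabla f\|<2$, each $\vartheta(x_i)$ is locally constant and equal to $0$ or $1$. There the Hessian is diagonal, and for $i\le d$, $\partial_if$ equals $V'(x_i)$ or $(V+\psi)'(x_i)$. These functions have only simple zeros and grow at infinity. This gives $\chi$-liveness on $\{\|\nabla f\|\le\tau\}$ for small absolute constants $\tau,\chi$.

Take $\sqrt{\rho\tau}<1$. At a $\tau$-stationary point we must have $|x_1|>3$, since otherwise $\partial_{11}f=-1$. Then $\vartheta(x_1)=0$, and the same argument gives $|x_2|>3$. Continuing, $|x_d|>3$.

**The dynamics.** Let $\sigma_{t,i}=|\partial_if(x_t)|/2$, so that $g_{t,i}$ is $\partial_if(x_t)$ times a number in $[\frac12,\frac32]$. If SGD has a constant stepsize above $1/6$, then $|x_{d+1}-1|$ at least doubles at each step, and the gradient is never small.

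In all the other cases the update has the form
$$x_{t+1,i}=x_{t,i}-\theta_{t,i}\,\partial_if(x_t),\qquad\theta_t/4\le\theta_{t,i}\le\theta_t\le1/4.$$
For SGD, take $\theta_t=\frac32\eta_t$. For Algorithm 1, take $\theta_t=\frac32\eta c_t/\sqrt\varepsilon$ and use $v_{t,i}\le9\lambda^2\eta^2\le\varepsilon/4$.

While $|x_i|\le1$, one step multiplies $x_i$ by a number in $[0,e^{\theta_t}]$. If also $i\ge2$ and $|x_{i-1}|\le1$, then $\partial_if=4x_i$, and the multiplier lies in $[0,e^{-\theta_t}]$.

Put $\Theta_t=\sum_{r<t}\theta_r$. We claim that $|x_{t,i}|\le1$ as long as $\Theta_t\le2^{i-1}\log2$. For $i=1$ this follows from $|x_{t,1}|\le\frac12e^{\Theta_t}$. For $i\ge2$, let $t^*$ be the first time with $\Theta_{t^*}>2^{i-2}\log2$. By induction, coordinate $i$ contracts until $t^*$. Afterwards $|x_{t,i}|\le e^{\Theta_t-2\Theta_{t^*}}\le1$ throughout the claimed range.

Since $\Theta_t\le t/4$, we conclude that $|x_{t,d}|\le1$ for all $t\le2^d$. ∎

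### B.2 Proof of Theorem 3.2

For $0<\mu\le10^{-3}$, let
$$f(x)=\tfrac12(x_1-x_2)^2+\mu V(x_1+x_2).$$
Take absolute constants $L,\rho$ valid for all such $\mu$, and set $\mu=\sqrt{\rho\tau}$. Each row of the Hessian has entries $\pm1+\mu V''$, so every point is $1$-live. When $|x_1+x_2|\le3$, the Hessian has the eigenvalue $-2\mu$, so $x$ is not $\tau$-stationary.

Write $y=(x_1+x_2)/\eta$, $w=(x_1-x_2)/\eta$ and $R=1/(20\mu)$. Since $\eta\le\mu$, it suffices to keep $|y|\le R$. In this strip, $\partial_1f=\eta(w-\mu y)$ and $\partial_2f=-\eta(w+\mu y)$.

The oracle uses $\sigma_{t,i}=\theta_i|\partial_if|$. It takes $(\theta_1,\theta_2)=(\frac1{10},10)$ if $yw>0$, and $(10,\frac1{10})$ otherwise. The iterates have densities, so the partial derivatives are almost surely nonzero. The normalized step in coordinate $i$ is
$$s_i=\frac{\operatorname{sign}(\partial_if)+\theta_i\xi_i}{\sqrt{1+\theta_i^2/3}}\in[-2,2].$$
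For $\theta_i=\frac1{10}$, its mean has magnitude in $[0.99,1]$. For $\theta_i=10$, its mean has magnitude at most $0.18$, and its density is at most $0.3$.

Call a time *bad* if $|w|\le1/20$. By the density bound, each time after the first is bad with conditional probability at most $0.03$. At any other time in the strip, the two partial derivatives have opposite signs. The choice of $\theta$ then gives $y$ a drift of at least $0.8$ toward zero. At a bad time the drift has magnitude at most $1.2$.

Suppose $|y|$ first exceeds $R$ at time $t$. Let $r$ begin the final run of times on which $y$ has the sign of $y_t$. Then $|y_r|\le4$, so $k=t-r\ge R/5\ge10$.

For fixed $r$ and $k$, Azuma's inequality gives two bounds, except with probability $3e^{-c'k}$ for an absolute constant $c'>0$. First, $[r,t)$ contains at most $1+k/10$ bad times. Second, the martingale part of $y_t-y_r$ has magnitude at most $k/10$. Together these imply
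$$|y_t|-|y_r|\le-0.8k+2(1+k/10)+k/10<0,$$
which is impossible. A union bound over $r$ and $k$ bounds the probability of leaving the strip within $T'$ steps by $O(T'e^{-c'R/5})$. Since $R=\Theta(1/\sqrt\tau)$, the theorem follows. ∎
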